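# A short convergence proof for the moment-SOS hierarchy of arrow-type polynomial matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow decomposition (AD) replaces a large semidefinite constraint by several small ones, coupled through interface variables. Handa, Tyburec, Fantuzzi, Magron and Kočvara applied it to the moment-sum-of-squares (mSOS) relaxations of a polynomial matrix inequality. They showed that the resulting lower bounds dominate the standard ones and converge to the global minimum. We give a simpler proof of this theorem under the same hypotheses. First, we write the interface variables in closed form. Next, we decompose the constraint at a single feasible point and lift the result to every relaxation order by a Kronecker product. No moment representation theorem is needed, and the decomposition theorem is never applied to a localizing matrix. The only result quoted in the proof is Schmüdgen's theorem for one scalar inequality.

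**Keywords:** Arrow decomposition · Polynomial matrix inequalities · Moment relaxations · Semidefinite programming

## 1 Introduction

A polynomial optimization problem (POP) asks for the global minimum of a polynomial over a set described by polynomial inequalities. Lasserre's mSOS hierarchy [3] bounds this minimum from below by a sequence of semidefinite programs. The bounds converge under an Archimedean condition, thanks to the positivity certificates of Schmüdgen [4] and Putinar [5].

The same holds when the constraint is a polynomial matrix inequality (PMI) [6–9]. However, the order of the constraint matrix then multiplies that of the localizing matrices, and the relaxations quickly become expensive. This has motivated hierarchies that use chordal sparsity of the matrix [10] or correlative sparsity of the variables [11, 12].

The AD method, introduced by Kočvara [2] for linear matrix inequalities, uses a different structure: the leading block of the matrix is a sum of sparse positive semidefinite (PSD) matrices, as a finite element stiffness matrix is. Handa et al. [1] removed the nonsingularity hypotheses of [2] and carried the method over to PMIs. Their main result [1, Theorem 5] is the convergence of the hierarchy obtained by decomposing the mSOS relaxations, which they call AD *posterior* to mSOS.

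Their proof, the only one we know of, goes through an arrow-decomposed moment representation theorem [1, Theorem 4]. That theorem rests on the matrix version of Putinar's moment theorem, on positivity of the localized blocks, and on the decomposition of the full localizing matrices. The last step involves enlarged index sets, whose interface structure is identified entry by entry in an appendix [1, Lemmas 4 and 5]. The underlying decomposition [1, Theorem 3] follows [2] in solving a sequence of underdetermined systems for the interface variables.

**Contribution and organization of the manuscript.** We replace this chain by two identities. The first, (5), gives all the interface variables at once, so there is no recursion and no consistency check. The second, (7), says that at a point mass each decomposed constraint is the Kronecker product of a small PSD matrix and a rank-one PSD matrix. It removes both representation theorems, the infinite-dimensional moment problem and the enlarged index sets from the proof.

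Section 2 fixes the notation and treats the standard hierarchy. Its convergence is quoted in [1] from [9]. We include a known short argument for it, so that no theorem on PMIs is taken on trust. Section 3 proves the decomposition theorem. Section 4 proves the main theorem, then recovers [1, Theorem 4] and determines exactly how much semidefiniteness is needed. Section 5 concludes.

## 2 Notations and background

### 2.1 Notation and definitions

Vectors are columns, $[n]=\{1,\dots,n\}$, and $\mathbb S^n$ is the space of real symmetric matrices of order $n$, with $\langle U,V\rangle=\operatorname{tr}(UV)$. The Kronecker product $U\otimes V$ is the block matrix $(U_{ij}V)_{ij}$. It satisfies $(U\otimes V)(U'\otimes V')=UU'\otimes VV'$, and it is PSD when both factors are.

Let $b_d(x)$ be the vector of the $L_d$ monomials of degree at most $d$ in $x\in\mathbb R^{n_x}$. A real sequence $y=(y_\alpha)_{\alpha\in\mathbb N^{n_x}}$ defines a linear functional by $\mathscr L_y(x^\alpha)=y_\alpha$, which acts entrywise on matrices. The moment matrix, and the localizing matrix of a symmetric polynomial matrix $P$, are

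$$
M_d(y)=\mathscr L_y(b_db_d^T),\qquad M_d(Py)=\mathscr L_y(P\otimes b_db_d^T).
$$

Each is a principal submatrix of its counterpart of order $d+1$. If $h$ is a polynomial vector of degree at most $d$, and $c$ stacks the coefficient vectors of its entries, then

$$
\mathscr L_y(h^TPh)=c^TM_d(Py)\,c. \tag{1}
$$

A polynomial matrix, or a scalar polynomial, is a *sum of squares* (SOS) if it is a finite sum of terms $hh^T$ with $h$ a polynomial vector.

### 2.2 The moment sum-of-squares hierarchy

Let $f$ be a polynomial and $G$ a symmetric polynomial matrix such that $\mathcal K=\{x: G(x)\succeq0\}$ is nonempty and compact. The problem of interest is

$$
f^*=\min_{x\in\mathcal K}f(x). \tag{POP}
$$

Put $r_G=\lceil \deg G/2\rceil$ and $r_{\min}=\max(r_G,\lceil\deg f/2\rceil)$. For $r\ge r_{\min}$, the standard relaxation is

$$
f_r=\inf\{\mathscr L_y(f):\ y_0=1,\ M_r(y)\succeq0,\ M_{r-r_G}(Gy)\succeq0\}. \tag{mSOS}
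$$

Only finitely many entries of $y$ occur in a relaxation, so we do not indicate the truncation.

**Assumption 1** (Archimedean condition). For some SOS polynomial $\sigma$ and some SOS matrix $R$, the polynomial $g=\sigma+\langle R,G\rangle$ has a compact superlevel set $\mathcal Q=\{x:g(x)\ge0\}$.

We use the following classical scalar result.

**Theorem 1** (Schmüdgen [4], case of one constraint). *Let $g,q$ be real polynomials. If $\{g\ge0\}$ is compact and $q>0$ on this set, then $q=\sigma_0+\sigma_1g$ for some SOS polynomials $\sigma_0,\sigma_1$.*

The next lemma is known, and so is its proof. The penalty function is that of Kojima [6] and Kojima and Muramatsu [7]; see also [8], and [13] for scalar constraints. A reader who accepts $f_r\to f^*$ from [9], as [1] does, can skip both Theorem 1 and this lemma in the proof of the main theorem.

**Lemma 1.** *Let Assumption 1 hold, and let $q$ be a polynomial that is positive on $\mathcal K$. There is $d_0$ such that $\mathscr L_y(q)\ge0$ whenever $M_{d_0}(y)\succeq0$ and $M_{d_0}(Gy)\succeq0$.*

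*Proof.* Choose $\varepsilon>0$ with $\varepsilon G\preceq I$ on $\mathcal Q$, and consider the polynomials

$$
q_N=q-\langle (I-\varepsilon G)^{2N},G\rangle=q-\sum_i\lambda_i(1-\varepsilon\lambda_i)^{2N},\qquad N\ge1,
$$

where $\lambda_i=\lambda_i(x)$ are the eigenvalues of $G(x)$. For $\lambda\le1/\varepsilon$, the number $\lambda(1-\varepsilon\lambda)^{2N}$ is nonincreasing in $N$. Its limit is $0$ if $\lambda\ge0$ and $-\infty$ if $\lambda<0$. Hence $q_N$ is nondecreasing in $N$ on $\mathcal Q$, with limit $q>0$ at points of $\mathcal K$ and $+\infty$ elsewhere. The open sets $\{q_N>0\}$ therefore cover $\mathcal Q$, and by compactness and monotonicity one of them contains $\mathcal Q$.

For this $N$, Theorem 1 gives $q_N=\sigma_0+\sigma_1g$, that is,

$$
q=(\sigma_0+\sigma_1\sigma)+\big\langle \sigma_1R+(I-\varepsilon G)^{2N},\,G\big\rangle .
$$

Both $\sigma_0+\sigma_1\sigma$ and $\sigma_1R+(I-\varepsilon G)^{2N}$ are SOS. So $q$ is a finite sum of terms $h^TPh$ with $P\in\{1,G\}$. Take $d_0$ to be the largest degree of these $h$ and apply (1). ∎

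## 3 The arrow decomposition method

We say that a matrix is *supported on* $\mathcal J$ if its rows with indices outside $\mathcal J$ vanish. Let $\mathcal I_1,\dots,\mathcal I_p$ be possibly overlapping sets with union $[n]$. Let $A_k\in\mathbb S^n$ and $B_k\in\mathbb R^{n\times m}$ be supported on $\mathcal I_k$, and let $\Gamma\in\mathbb S^m$. With $A=\sum_kA_k$ and $B=\sum_kB_k$, the associated *arrow-type matrix* is

$$
G=\begin{bmatrix}A&B\\B^T&\Gamma\end{bmatrix}=\sum_{k=1}^pG_k+\begin{bmatrix}0&0\\0&\Gamma\end{bmatrix},
\qquad G_k=\begin{bmatrix}A_k&B_k\\B_k^T&0\end{bmatrix}. \tag{2}
$$

The *interface variables* are matrices $D_{k,\ell}\in\mathbb R^{n\times m}$, $k<\ell$, supported on $\mathcal I_k\cap\mathcal I_\ell$. We extend them to all pairs by $D_{\ell,k}=-D_{k,\ell}$ and $D_{k,k}=0$. Their free rows, of which there are $n_{\mathcal I}=\sum_{k<\ell}|\mathcal I_k\cap\mathcal I_\ell|$, are stacked in a matrix $D\in\mathbb R^{n_{\mathcal I}\times m}$.

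Define $\Pi_j\in\mathbb R^{n\times n_{\mathcal I}}$ as follows. Its column corresponding to row $i$ of $D_{k,\ell}$, $k<\ell$, is the unit vector $e_i$ if $j=k$, is $-e_i$ if $j=\ell$, and is zero otherwise. Thus

$$
\Pi_kD=\sum_{\ell>k}D_{k,\ell}-\sum_{\ell<k}D_{\ell,k}=\sum_{\ell=1}^pD_{k,\ell},
\qquad\sum_{k=1}^p\Pi_k=0. \tag{3}
$$

These are the matrices $\Pi_k$ of [1], with their zero rows outside $\mathcal I_k$ retained. Keeping these rows only adds zero rows and columns to the constraints below.

**Theorem 2** ([1, Theorem 3]). *Let $G$ be as in (2), with $A_k\succeq0$ for all $k$. Then $G\succeq0$ if and only if there are $D\in\mathbb R^{n_{\mathcal I}\times m}$ and $C_1,\dots,C_p\in\mathbb S^m$ such that*

$$
\sum_{k=1}^pC_k=\Gamma,\qquad
\widetilde G_k:=G_k+\begin{bmatrix}0&\Pi_kD\\(\Pi_kD)^T&C_k\end{bmatrix}\succeq0,\quad k\in[p]. \tag{4}
$$

*In this case $G=\sum_k\widetilde G_k$.*

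*Proof.* If (4) holds, then $G=\sum_k\widetilde G_k\succeq0$ by (3).

Conversely, let $G\succeq0$. If $Au=0$, then $v=(u,0)$ satisfies $v^TGv=0$, so $Gv=0$ and $B^Tu=0$. The columns of $B$ thus lie in $(\ker A)^\perp=\operatorname{Im}A$, and $B=AX$ for some $X$. Moreover,

$$
S:=\Gamma-X^TAX=\begin{bmatrix}-X\\I\end{bmatrix}^TG\begin{bmatrix}-X\\I\end{bmatrix}\succeq0 .
$$

Each matrix $F_k=A_kX-B_k$ is supported on $\mathcal I_k$, and $\sum_kF_k=0$. Assign every index in $[n]$ to one set $\mathcal I_k$ containing it. Let $\Theta_k$ be the diagonal zero-one matrix of the indices assigned to $\mathcal I_k$, so that $\sum_k\Theta_k=I$. Put $C_k=X^TA_kX+S/p$ and

$$
D_{k,\ell}=\Theta_\ell F_k-\Theta_kF_\ell . \tag{5}
$$

This expression is antisymmetric in $(k,\ell)$, both of its terms are supported on $\mathcal I_k\cap\mathcal I_\ell$, and its sum over $\ell$ is $F_k$. Hence $B_k+\Pi_kD=A_kX$. We conclude that $\sum_kC_k=\Gamma$ and

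$$
\widetilde G_k=\begin{bmatrix}I&X\end{bmatrix}^TA_k\begin{bmatrix}I&X\end{bmatrix}+\begin{bmatrix}0&0\\0&S/p\end{bmatrix}\succeq0. \qquad∎
$$

**Remark 1.** Building the blocks $\widetilde G_k$ from a solution of $AX=B$ is Kočvara's idea [2], and our $C_k$ are those of [1]. What changes is (5), which replaces their successive construction of the $D_{k,\ell}$. It adapts the usual partition-of-unity formula of Čech cohomology [14, §8].

## 4 Arrow decomposition and the moment sum-of-squares hierarchy

From now on, the constraint $G$ of (POP) has the form (2), where $A_k,B_k,\Gamma$ are polynomial matrices and the sets $\mathcal I_k$ do not depend on $x$.

**Assumption 2** (Positive semidefiniteness). The matrices $A_1(x),\dots,A_p(x)$ and $\Gamma(x)$ are PSD at every $x\in\mathcal K$.

### 4.1 AD posterior to the mSOS hierarchy

We call a sequence $y$ *decomposable at order $d$* if there are $\widehat D\in\mathbb R^{n_{\mathcal I}L_d\times mL_d}$ and $\widehat C_1,\dots,\widehat C_p\in\mathbb S^{mL_d}$ such that

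$$
\begin{gathered}
\sum_{k=1}^p\widehat C_k=M_d(\Gamma y),\\
\widehat G_k:=M_d(G_ky)+\begin{bmatrix}0&(\Pi_k\otimes I_{L_d})\widehat D\\ \widehat D^T(\Pi_k\otimes I_{L_d})^T&\widehat C_k\end{bmatrix}\succeq0,\quad k\in[p].
\end{gathered} \tag{6}
$$

The decomposed relaxation of order $r\ge r_{\min}$ is

$$
f_{\mathrm{AD},r}=\inf\{\mathscr L_y(f):\ y_0=1,\ M_r(y)\succeq0,\ y\text{ is decomposable at order }r-r_G\}. \tag{ADmSOS}
$$

Eliminating $\widehat C_p$ through the equality in (6) gives problem (ADmSOS$_2$) of [1]. We can now state and prove the main theorem.

**Theorem 3** ([1, Theorem 5]). *Under Assumptions 1 and 2,*

$$
f_r\le f_{\mathrm{AD},r}\le f^*\quad\text{for all } r\ge r_{\min},
\qquad\text{and}\qquad
\lim_{r\to\infty}f_{\mathrm{AD},r}=\lim_{r\to\infty}f_r=f^* .
$$

*Proof.* Write $d=r-r_G$.

*Step 1: $f_r\le f_{\mathrm{AD},r}$.* Since $\sum_k\Pi_k=0$, condition (6) gives $M_d(Gy)=\sum_k\widehat G_k\succeq0$. So every $y$ feasible for (ADmSOS) is feasible for (mSOS).

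*Step 2: $f_{\mathrm{AD},r}\le f^*$.* Fix $x\in\mathcal K$, and let $D$, $C_k$, $\widetilde G_k$ be given by Theorem 2 for the numerical matrix $G(x)$. Set

$$
y=(x^\alpha)_\alpha,\qquad M=b_d(x)b_d(x)^T,\qquad\widehat D=D\otimes M,\qquad\widehat C_k=C_k\otimes M .
$$

The functional $\mathscr L_y$ is evaluation at $x$. Hence $y_0=1$, $M_r(y)\succeq0$, and $M_d(Py)=P(x)\otimes M$ for every $P$. In particular, $\sum_k\widehat C_k=\Gamma(x)\otimes M=M_d(\Gamma y)$. Since $(\Pi_k\otimes I_{L_d})(D\otimes M)=\Pi_kD\otimes M$, we also have

$$
\widehat G_k=\widetilde G_k\otimes M\succeq0 . \tag{7}
$$

Thus $y$ is feasible for (ADmSOS), and $f_{\mathrm{AD},r}\le f(x)$. Now take $x$ to be a minimizer.

*Step 3: the limit.* Let $\gamma<f^*$, and let $d_0$ be given by Lemma 1 for $q=f-\gamma$. If $r\ge\max(r_{\min},d_0+r_G)$, every $y$ feasible for (mSOS) satisfies $\mathscr L_y(f)\ge\gamma$. For all such $r$ we obtain $\gamma\le f_r\le f_{\mathrm{AD},r}\le f^*$. ∎

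**Remark 2.** Testing a moment relaxation on a point mass is standard [3]. Products of the interface variables with a moment matrix already appear in [1, Section 4.4]. There they serve, after convergence has been proved, to interpret $\widehat D$ and $\widehat C_k$ as linearization variables. Step 2 shows that at a point mass these products give the proof itself.

### 4.2 Consequences of the proof

Nothing in this subsection is needed for Theorem 3. We first recover the representation theorem that the proof bypassed.

**Corollary 1** ([1, Theorem 4]). *Under Assumptions 1 and 2, a sequence $y$ is the moment sequence of a finite nonnegative Borel measure on $\mathcal K$ if and only if, for every $d$, $M_d(y)\succeq0$ and $y$ is decomposable at order $d$.*

*Proof.* For fixed $d$, the two conditions define a convex cone and involve only the entries of $y$ up to some degree $t$. By Step 2, this cone contains $(x^\alpha)_\alpha$ for every $x\in\mathcal K$. The mean of a probability measure on the compact set $b_t(\mathcal K)$ lies in the convex hull of that set. So a moment sequence agrees up to degree $t$ with a nonnegative combination of such sequences, and it lies in the cone.

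Conversely, Step 1 gives $M_d(Gy)\succeq0$ for all $d$. If $q\ge0$ on $\mathcal K$, Lemma 1 yields $\mathscr L_y(q+\delta)\ge0$ for all $\delta>0$, so $\mathscr L_y(q)\ge0$. By the Riesz–Haviland theorem [15], a linear functional that is nonnegative on all polynomials nonnegative on a closed set is integration against a nonnegative measure on that set. ∎

Step 2 uses Assumption 2 at one minimizer only. This weaker requirement is also necessary.

**Corollary 2.** *Under Assumption 1 alone, $f_{\mathrm{AD},r}$ tends to the infimum of $f$ over*

$$
\mathcal K'=\{x\in\mathcal K:\ A_k(x)\succeq0\text{ for all }k\in[p]\},
$$

*with $\inf\varnothing=+\infty$. In particular, the limit is $f^*$ if and only if $\mathcal K'$ contains a minimizer of (POP).*

*Proof.* Step 2 gives $f_{\mathrm{AD},r}\le f(x)$ for every $x\in\mathcal K'$. The compact set $\mathcal K'$ is defined by $H=\operatorname{diag}(G,A_1,\dots,A_p)\succeq0$, and $H$ satisfies Assumption 1 with the multiplier $\operatorname{diag}(R,0)$. Condition (6) implies $M_d(Hy)\succeq0$, by Step 1 and because $M_d(A_ky)$ is the leading block of $\widehat G_k$. It remains to argue as in Step 3, applying Lemma 1 to $H$ and $f-\gamma$ for any $\gamma<\inf_{\mathcal K'}f$. ∎

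## 5 Conclusion and perspectives

The part of the convergence theorem of [1] that concerns the arrow structure reduces to linear algebra at one point. Formula (5) supplies the interface variables for $G(x)$, and identity (7) carries the decomposition to every relaxation order. Summing the blocks then places the decomposed bound between the standard bound and the global minimum.

Step 2 uses only that the matrices $\Pi_k$ are constant. The same lifting is therefore available for other decompositions whose additional variables enter linearly with constant coefficients. A natural next question is whether it can be adapted to interface maps that depend on $x$.

## References

[1] M. Handa, M. Tyburec, G. Fantuzzi, V. Magron, M. Kočvara. Moment-SOS hierarchies for arrow-type polynomial matrix inequalities with applications to structural optimization. arXiv:2509.02849 (2025).

[2] M. Kočvara. Decomposition of arrow type positive semidefinite matrices with application to topology optimization. *Math. Program.* 190, 105–134 (2021).

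[3] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 796–817 (2001).

[4] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.* 289, 203–206 (1991).

[5] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 969–984 (1993).

[6] M. Kojima. Sums of squares relaxations of polynomial semidefinite programs. Research Report B-397, Tokyo Institute of Technology (2003).

[7] M. Kojima, M. Muramatsu. An extension of sums of squares relaxations to polynomial optimization problems over symmetric cones. *Math. Program.* 110, 315–336 (2007).

[8] C. W. Scherer, C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* 107, 189–211 (2006).

[9] D. Henrion, J. B. Lasserre. Convergent relaxations of polynomial matrix inequalities and static output feedback. *IEEE Trans. Automat. Control* 51, 192–202 (2006).

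[10] Y. Zheng, G. Fantuzzi. Sum-of-squares chordal decomposition of polynomial matrix inequalities. *Math. Program.* 197, 71–108 (2023).

[11] J. Nie, Z. Qu, X. Tang, L. Zhang. Sparse polynomial optimization with matrix constraints. arXiv:2411.18820 (2024).

[12] F. Guo. A correlative-sparse matrix Positivstellensatz under pointwise commutation with applications to polynomial matrix optimization. arXiv:2611.31784 (2026).

[13] M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* 15, 805–825 (2005).

[14] R. Bott, L. W. Tu. *Differential Forms in Algebraic Topology.* Springer (1982).

[15] E. K. Haviland. On the momentum problem for distribution functions in more than one dimension. II. *Amer. J. Math.* 58, 164–168 (1936).
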